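\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}

\title{Covering Numbers for Deep ReLU Networks with Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The metric entropy of fully-connected ReLU networks of width $W$, depth $L$, and weight magnitude $B$ is known up to absolute constants when $B\ge1$. Common normalizations, however, lead to weights of size $W^{-1/2}$ or $W^{-1}$. We determine the metric entropy up to absolute constants for every $B>0$ and $W\ge2$, provided that the depth is not too small and the resolution is not too coarse. The formula has a phase transition at $B=1/W$. For networks of unrestricted depth, taken modulo additive constants, the entropy at radius $\varepsilon$ is of order $\log^2(1/\varepsilon)$ below this magnitude, of order $\log^3(1/\varepsilon)$ at it, and infinite above it. At the critical magnitude and fixed width, every network can be compressed to depth of order $\log^2(1/\varepsilon)$ with error $\varepsilon$, and this order is optimal. We also show that $1/W$ is the threshold for universal approximation modulo constants, and derive an almost parametric, depth-independent rate for regression through critical networks.
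\end{abstract}

\section{Introduction}

Every ReLU network can be rescaled so that its weights become as small as desired, but its output shrinks in the process. A bound on the weight magnitude therefore limits what networks of given width and depth can express. The usual measure of this limit is the metric entropy, i.e., the logarithm of the covering number.

Let $\cR(d,W,L,B)$ be the class of ReLU networks with $d$ inputs, width at most $W$, depth at most $L$, and weights in $[-B,B]$. Upper bounds on its entropy are classically obtained by rounding each weight, see e.g.\ \cite[Lemma 5]{SH}. Ou and B\"olcskei \cite[Theorem 2.1]{OB} proved that rounding is optimal for $B\ge1$: if $W,L\ge60$ and $\varepsilon\in(0,1/2)$, then
\begin{equation}\label{eq:OB}
\log N(\varepsilon,\cR(d,W,L,B),L^p)\asymp W^2L\log\biggl(\frac{(W+1)^LB^L}{\varepsilon}\biggr).
\end{equation}
Deng, Shen, and Xiong \cite{DSX} have since found the exact exponent of $1/\varepsilon$ in the covering number of a fixed architecture. Their result allows every $B>0$, but its constants depend on the architecture, so it does not determine the entropy when the depth grows.

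The assumption $B\ge1$ excludes several regimes of interest. Standard initializations use weights of size $W^{-1/2}$ \cite{He}, and mean-field models use weights of size $W^{-1}$ \cite{NP}. Weight clipping \cite{WGAN} enforces Lipschitz continuity through a small entrywise bound and has been observed to favor overly simple functions \cite{Gul}. We therefore ask what becomes of \eqref{eq:OB} for $B<1$. The value $B=1/W$ is special, being the largest for which networks of all depths are uniformly Lipschitz. At this value, rounding gives a bound that diverges with $L$. Results on norm-constrained networks \cite{GRS,BK,NN} depend on the depth only mildly or not at all, but they concern classes of unrestricted width, whose entropy is at least a power of $1/\varepsilon$.

Our first contribution is a formula for the entropy that is tight in $W$, $L$, $B$, and $\varepsilon$ simultaneously and covers all $B>0$. It shows that, at $B=1/W$, the number of effective parameters stops growing with the depth. For fixed $W$, it saturates at order $\log^2(1/\varepsilon)$, and the entropy at order $\log^3(1/\varepsilon)$. We are not aware of earlier work giving either the upper or the lower bound.

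The second contribution is the mechanism behind this formula. The upper bound starts from an observation of Golowich, Rakhlin, and Shamir \cite{GRS}: a deep network with bounded product of Frobenius norms and non-negligible output has a layer that is nearly of rank one. Under an entrywise bound we obtain much more, namely a decomposition into few order-preserving pieces, each of which has a short description regardless of its length. The lower bound rests on a construction that doubles the stored information at the price of a single additional negative weight.

Third, we give applications to depth reduction, function approximation, and regression. For depth reduction, the error at retained depth $L$ and fixed width turns out to be $2^{-\Theta(\sqrt L)}$. The rank-one replacement in \cite{GRS}, which applies to different classes, gives an error polynomial in $1/L$.

Section~\ref{sec:main} states and proves the entropy formula. Sections~\ref{sec:trans} and~\ref{sec:reg} contain the applications. Notation is collected in Appendix~\ref{app:not}, and two technical proofs are deferred to Appendix~\ref{app:proofs}.

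\subsection{Important Definitions}

Our network classes are those of \cite{OB}.

\begin{definition}
Let $\rho(t)=\max\{t,0\}$, acting entrywise on vectors. A network of depth $n$ is a function $f=S_n\circ\rho\circ\dots\circ\rho\circ S_1$ on $[0,1]^d$, where $S_\ell(z)=A_\ell z+b_\ell$, $A_\ell\in\R^{N_\ell\times N_{\ell-1}}$, $N_0=d$, and $N_n=1$. For $W\ge d$, the class $\cR(d,W,L,B)$ consists of the networks with $n\le L$, all $N_\ell\le W$, and all entries of the $A_\ell$ and $b_\ell$ in $[-B,B]$. We allow $L=\infty$ and $B=\infty$, and set
\[
\cR_0(d,W,L,B)=\{f-f(0):f\in\cR(d,W,L,B)\}.
\]
The class $\cR_0^*(d,W,L,B)$ is defined like $\cR_0(d,W,L,B)$, but without any constraint on the biases $b_\ell$.
\end{definition}

Subtracting $f(0)$ is needed at $B=1/W$ and $L=\infty$, where the biases can add up to arbitrarily large constants.

\begin{definition}[Covering number and packing number]
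The covering number $N(\varepsilon,\cF,L^p)$ is the least cardinality of a subset of $\cF$ that has a point within $L^p([0,1]^d)$-distance $\varepsilon$ of each $f\in\cF$. An $\varepsilon$-packing is a subset of $\cF$ with pairwise distances greater than $\varepsilon$, and $M(\varepsilon,\cF,L^p)$ is the largest cardinality of an $\varepsilon$-packing.
\end{definition}

We use the standard inequalities $M(2\varepsilon,\cF,L^p)\le N(\varepsilon,\cF,L^p)\le M(\varepsilon,\cF,L^p)$ without comment.

\section{Fully-connected ReLU Networks with Weights of Arbitrary Magnitude}\label{sec:main}

The result is expressed in terms of $\beta:=WB$ and
\begin{equation}\label{eq:H}
H:=\begin{cases}\log(\beta^L/\varepsilon),&\beta>1,\\ \log(1/\varepsilon),&\beta\le1,\end{cases}
\qquad
\Lambda:=\begin{cases}L,&\beta\ge1,\\ \min\{L,H/\log(1/\beta)\},&\beta<1.\end{cases}
\end{equation}
Here $\beta$ is the largest possible gain of a layer, $H$ is the resolution in bits, and $\Lambda$ discards depths at which all networks are nearly constant. The role of the number of parameters is played by
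\begin{equation}\label{eq:P}
P:=\min\biggl\{W^2\Lambda,\ \frac{W^4H^2}{\log(WH)}\biggr\}+\min\bigl\{W\Lambda,\ W^3H^2\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,D>0$ with the following property. Let $p\in[1,\infty]$, $W\ge\max\{d,2\}$, $B\in(0,\infty)$, $\varepsilon\in(0,1)$, and $L\in\N$; for $B\le1/W$, also $L=\infty$ is allowed. Let $\cF$ be $\cR_0(d,W,L,B)$ or $\cR_0^*(d,W,L,B)$. If $\Lambda\ge1$ and $H\ge\log W$, then
\begin{equation}\label{eq:upper}
\log N(\varepsilon,\cF,L^p)\le C\,PH.
\end{equation}
If $\Lambda\ge D$ and $H\ge D\log(W)\log(\min\{W,\Lambda\})$, then
\begin{equation}\label{eq:lower}
\log N(\varepsilon,\cF,L^p)\ge c\,PH.
\end{equation}
Both statements hold for $\cF=\cR(d,W,L,B)$ as well, after adding $\log L$ to the right-hand side of \eqref{eq:upper}.
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper} for \eqref{eq:upper} and Section~\ref{sec:lower} for \eqref{eq:lower}.
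\end{proof}

For $B\ge W^{-1/2}$ and $L$ above an absolute constant, the hypotheses hold for every $\varepsilon$, and $P\asymp W^2L$. Thus \eqref{eq:OB} extends to this range and to all $W\ge2$. For smaller weights, the condition on $H$ excludes coarse resolutions, which we do not treat. We have made no attempt to optimize the constants. The phase transition is seen most clearly at unrestricted depth.

\begin{corollary}\label{cor:phase}
Let $W\ge\max\{d,2\}$, $\cF=\cR_0(d,W,\infty,B)$, and $H=\log(1/\varepsilon)$.
\begin{enumerate}
\item[(i)] If $B<1/W$, then $\log N(\varepsilon,\cF,L^p)\asymp W^2H^2/\log(1/(WB))$ for all sufficiently small $\varepsilon$.
\item[(ii)] If $B=1/W$ and $H\ge D\log^2W$, then
\[
\log N(\varepsilon,\cF,L^p)\asymp W^3H^3\biggl(1+\frac{W}{\log(WH)}\biggr).
\]
\item[(iii)] If $B>1/W$, then $N(\varepsilon,\cF,L^p)=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
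Parts (i) and (ii) follow by evaluating \eqref{eq:P}. Part (iii) follows from Proposition~\ref{prop:univ} below.
\end{proof}

The exponent three can be understood as follows. A critical network cannot amplify, so a signal may lose only about $H$ bits of amplitude before it becomes invisible. This allows about $W^2H$ folds of the input domain. Between two folds there is room for about $WH$ breakpoints, each of which is specified by $H$ bits. These numbers multiply, because breakpoints placed between different folds can attenuate different parts of the domain.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{sec:upper}

We assign to each network a binary code word that determines it to within $\varepsilon$. Five lemmata prepare the construction of the code. Throughout, $W\ge2$, $H\ge\log W$, and $Q:=[-1,1]^W$.

\begin{definition}
A matrix $A\in\R^{W\times W}$ is \emph{admissible} if its entries lie in $[-1/W,1/W]$. Its \emph{loss} is $\tau(A):=1-\|A\|_2^2\in[0,1]$. A \emph{layer} is a map $T(z)=\phi(Az)$, where $A$ is admissible and $\phi$ acts on the $i$-th coordinate by
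\[
\phi_i(t)=s_i\bigl(\rho(s_it+c_i)-\rho(c_i)\bigr),\qquad s_i\in\{-1,1\},\quad c_i\in[-1,1].
\]
A \emph{chain} of length $n$ is a composition $G=T_n\circ\dots\circ T_1$ of layers. It is \emph{positive} if all its matrix entries are positive. We write $\|G\|:=\sup_{z\in Q}\|G(z)\|_\infty$.
\end{definition}

Each $\phi_i$ is nondecreasing, $1$-Lipschitz, and vanishes at $0$. Hence
\begin{equation}\label{eq:secant}
T(z)-T(z')=\Sigma A(z-z')
\end{equation}
for a diagonal matrix $\Sigma=\Sigma(z,z')$ with entries in $[0,1]$. In particular, chains are $1$-Lipschitz for $\|\cdot\|_\infty$ and map $Q$ into $Q$, and errors in $\|\cdot\|$ at most add up under composition.

\begin{lemma}\label{lem:reduce}
Let $f\in\cR_0^*(d,W,L,B)$ come from a network of depth $n$. Then $\|f\|_{L^\infty}\le\beta^n$, and there is a chain $G$ of length $n$ such that $f(x)$ is the first coordinate of $\varepsilon2^HG(x,0_{W-d})$.
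\end{lemma}
\begin{proof}
Pad all matrices with zeros to size $W\times W$, and let $h_\ell(x)$ be the output of the $\ell$-th layer of the network. Then $z_\ell:=\beta^{-\ell}(h_\ell(x)-h_\ell(0))$ satisfies $z_\ell=\phi(\beta^{-1}A_\ell z_{\ell-1})$, where $\beta^{-1}A_\ell$ is admissible, $s_i=1$, and $c_i$ is $\beta^{-\ell}$ times the pre-activation at $x=0$. As $z_\ell\in Q$, truncating $c_i$ to $[-1,1]$ changes nothing. In the last, affine, layer we take $c_i=1$. Now $f(x)$ is the first coordinate of $\beta^nz_n$. It remains to multiply the last matrix by $\beta^n/(\varepsilon2^H)\le1$.
\end{proof}

The next lemma says that matrices of small loss are positive up to signs of rows and columns.

\begin{lemma}\label{lem:rigid}
Every admissible $A$ with loss $\tau$ satisfies
\begin{equation}\label{eq:rigid}
\sum_{i,j}\bigl(W^{-1}-|A_{ij}|\bigr)\le W\tau.
\end{equation}
If $\tau\le1/(4W^2)$, there are $u,v\in\{-1,1\}^W$ with $u_iv_jA_{ij}>0$ for all $i,j$.
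\end{lemma}
\begin{proof}
We have $W^{-1}\sum(W^{-1}-|A_{ij}|)\le\sum(W^{-2}-A_{ij}^2)=1-\|A\|_F^2\le\tau$, which is \eqref{eq:rigid}. Let $\tau\le1/(4W^2)$. Then all $|A_{ij}|\ge3/(4W)$. A $2\times2$ submatrix with an odd number of negative entries would have determinant of modulus at least $9/(8W^2)$ and norm at most $2/W$. Its second singular value, and hence that of $A$, would be at least $9/(16W)$. But the latter is at most $(\|A\|_F^2-\|A\|_2^2)^{1/2}\le\sqrt\tau\le1/(2W)$. So all $2\times2$ minors of the sign pattern of $A$ vanish, and the pattern has rank one.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $G$ be a chain with losses $\tau_\ell$ and $\|G\|>2^{-H-1}$. Then $\sum_\ell\tau_\ell\le4H$, and $G$ splits into at most $35W^2H$ consecutive pieces. Each piece is either a single layer of loss greater than $1/(4W^2)$, or a \emph{run}. A run consists of layers of loss at most $1/(4W^2)$ and equals $U\circ G^+\circ V$, where $U,V$ are diagonal sign matrices and $G^+$ is a positive chain with the same length and losses.
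\end{lemma}
\begin{proof}
By \eqref{eq:secant}, $\|G\|\le\sqrt W\prod_\ell\|A_\ell\|_2\le\sqrt W\exp(-\frac12\sum_\ell\tau_\ell)$. Since $\ln(2^{H+1}\sqrt W)\le2H$, we get $\sum_\ell\tau_\ell\le4H$. So at most $16W^2H$ layers have loss greater than $1/(4W^2)$. Each of them becomes a piece.

All other layers have sign vectors $u_\ell,v_\ell$ by Lemma~\ref{lem:rigid}. Let $J$ be the number of pairs $(\ell,\ell+1)$ of such layers with $v_{\ell+1}\ne\pm u_\ell$. For such a pair, the numbers $(A_{\ell+1})_{ij}(A_\ell)_{jk}$ take both signs as $j$ varies. Thus the entries of $A_{\ell+1}\Sigma A_\ell$ have modulus at most $(W-1)/W^2$, and $\|A_{\ell+1}\Sigma A_\ell\|_2\le1-1/W$, for every $\Sigma$ as in \eqref{eq:secant}. At least $J/2$ of the pairs are disjoint. Hence $\|G\|\le\sqrt W\exp(-J/(2W))$ and $J\le4WH$.

Cutting at these pairs leaves at most $1+16W^2H+4WH\le19W^2H$ segments. In each segment we can arrange $v_{\ell+1}=u_\ell$ by successively replacing $(u_\ell,v_\ell)$ with $(-u_\ell,-v_\ell)$ where needed. Let $U_\ell,V_\ell$ be the corresponding diagonal matrices. Then $U_\ell\circ T_\ell\circ V_\ell$ is a layer with positive matrix $U_\ell A_\ell V_\ell$ and signs $(u_\ell)_is_i$, and the inner sign matrices cancel in the composition.
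\end{proof}

We turn to positive chains, which preserve the coordinatewise order. The following elementary estimate is in the spirit of Birkhoff's contraction theorem \cite{Bir}.

\begin{lemma}\label{lem:order}
Let $G$ be a positive chain whose losses satisfy $\prod_\ell(W\tau_\ell)\le\gamma$. Then, for all $z,z'\in Q$,
\begin{equation}\label{eq:order}
\|G(z)-G(z')\|_\infty\le2\gamma+|\one^T(G(z)-G(z'))|.
\end{equation}
Moreover, for each $z\in Q$ there is $t\in[-1,1]$ with $\|G(z)-G(t\one)\|_\infty\le2\gamma$.
\end{lemma}
\begin{proof}
Let $\Delta_\ell$ be the difference of the two states after layer $\ell$. If the final difference is entrywise nonnegative or entrywise nonpositive, \eqref{eq:order} is clear. Otherwise, by positivity and \eqref{eq:secant}, every $A_\ell\Delta_{\ell-1}$ has entries of both signs. Its norm is then at most the largest difference of two of its entries, so that
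\[
\|\Delta_\ell\|_\infty\le\max_{i\ne i'}\sum_j|(A_\ell)_{ij}-(A_\ell)_{i'j}|\,\|\Delta_{\ell-1}\|_\infty\le W\tau_\ell\|\Delta_{\ell-1}\|_\infty
\]
by \eqref{eq:rigid}. As $\|\Delta_0\|_\infty\le2$, this proves \eqref{eq:order}. Finally, $G(-\one)\le G(z)\le G(\one)$, so continuity gives a $t$ with $\one^TG(t\one)=\one^TG(z)$.
\end{proof}

On the inputs $t\one$, only few neurons of a positive chain act nonlinearly.

\begin{lemma}\label{lem:profile}
Let $G$ be a positive chain of length $n$, $\psi(t):=\one^TG(t\one)$, $\gamma\in(0,1)$, and $K:=\lceil W\ln(2W/\gamma)\rceil$. There is a nonempty closed interval $I\subseteq[-1,1]$, with nearest-point projection $\pi$, such that:
\begin{enumerate}
\item[(i)] all but at most $2K$ neurons stay on one linear piece of their activation function for the inputs $t\one$, $t\in I$;
\item[(ii)] $|\psi-\psi\circ\pi|\le\gamma$ on $[-1,1]$;
\item[(iii)] $\psi\circ\pi$ is piecewise linear with at most $\min\{Wn,2K\}+2$ breakpoints.
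\end{enumerate}
\end{lemma}
\begin{proof}
Every pre-activation is a continuous nondecreasing function of $t$. So each neuron has a switching point in $[-1,1]$, on either side of which it stays on one linear piece. A neuron with $s_i=1$ is constant to the left of this point, and one with $s_i=-1$ is constant to its right.

Let $t\in(-1,1)$ not be a switching point, let $z_\ell(t)$ be the state after layer $\ell$, and suppose that $k_\ell$ neurons of that layer are constant near $t$. Every entry of $z_\ell'(t)$ lies between $0$ and $\one^Tz_{\ell-1}'(t)/W$. Hence $\one^Tz_\ell'\le(1-k_\ell/W)\one^Tz_{\ell-1}'$, and
\begin{equation}\label{eq:slope}
0\le\psi'(t)\le W\exp\Bigl(-\sum\nolimits_\ell k_\ell/W\Bigr).
\end{equation}
Let $t_-$ be the $K$-th largest switching point of the neurons with $s_i=1$, counted with multiplicity, or $-1$ if there are fewer than $K$. Likewise, let $t_+$ be the $K$-th smallest switching point of the neurons with $s_i=-1$, or $1$. By \eqref{eq:slope}, $\psi'(t)\le\gamma/2$ whenever $t<t_-$ or $t>t_+$. If $t_-\ge t_+$, take $I=\{0\}$. Otherwise take $I=[t_-,t_+]$, whose interior contains the switching points of fewer than $2K$ neurons.
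\end{proof}

We now construct the code. Put
\[
\gamma:=\frac{2^{-H}}{245W^3H}\ge2^{-13H},\qquad\mu:=\frac{H}{\log(WH)}\in[1/2,H],\qquad m:=\lceil26\mu\rceil\le28\mu.
\]
All chains with $\|G\|\le2^{-H-1}$ share one code word. Any other chain, of length $n$ say, is decomposed by Lemma~\ref{lem:decomp}. Call a layer \emph{flat} if its loss satisfies $\tau\le1/(8W^2\mu)$. At most $32W^2H\mu$ layers are not flat, and flat layers have $W\tau\le(WH)^{-1/2}$.

A run is \emph{long} if it contains at least $2m$ flat layers. The \emph{head} and the \emph{tail} of a long run are the shortest initial and final segments of its positive chain that contain $m$ flat layers. Since $(WH)^{-m/2}\le2^{-13H}\le\gamma$, and $W\tau\le1$ throughout a run, Lemma~\ref{lem:order} applies to heads and tails. A layer is \emph{listed} unless it lies strictly between the head and the tail of a long run. The number of listed layers is at most
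\begin{equation}\label{eq:listed}
32W^2H\mu+2m\cdot35W^2H\le E:=2000W^2H\mu.
\end{equation}
The code word contains the following data, in order and with separators.
\begin{enumerate}
\item[(a)] For each piece, its type and, if it is a run, its sign matrices.
\item[(b)] For each listed layer, taken in its positive form inside a run, the signs $s_i$ and the remaining parameters rounded so as to determine the layer to within $\gamma/E$ in $\|\cdot\|$. This takes $O(W^2H)$ bits per layer.
\item[(c)] For each long run, a description of the function $\psi\circ\pi$ from Lemma~\ref{lem:profile}, applied to its positive chain.
\end{enumerate}
The function in (c) is $W$-Lipschitz and bounded by $W$. We fix a uniform grid on $[-1,1]$ with $\lceil8W/\gamma\rceil$ cells and record the cells that contain breakpoints. We also record the values at $\pm1$ and at the endpoints of these cells, rounded down to multiples of $\gamma/2$. This determines the function to within $\gamma$ and takes $O(H\min\{Wn',WH\})$ bits for a run of length $n'$. Every piece contains a listed layer, so (a) is dominated by (b). The code word thus has length
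\begin{equation}\label{eq:length}
O\bigl(W^2H\min\{n,W^2H\mu\}+H\min\{Wn,W^3H^2\}\bigr),
\end{equation}
which is $O(PH)$ for $n\le\Lambda$.

We claim that two chains with the same code word are within $2^{-H}$ of each other. This is clear for the shared code word of the small chains. Otherwise, corresponding single layers, runs that are not long, heads, and tails differ by at most $\gamma$. Let $G,\widetilde G$ be the positive chains of corresponding long runs, and let $z\in Q$. Apply Lemma~\ref{lem:order} to the head of $G$ to obtain $t$. As the heads are $\gamma$-close and all later layers are $1$-Lipschitz,
\[
\|G(z)-G(t\one)\|_\infty\le2\gamma,\qquad\|\widetilde G(z)-\widetilde G(t\one)\|_\infty\le4\gamma.
\]
Write $G(t\one)=Y(w)$ and $\widetilde G(t\one)=\widetilde Y(\widetilde w)$, where $Y,\widetilde Y$ are the tails and $w,\widetilde w\in Q$. By (c) and Lemma~\ref{lem:profile}(ii), $|\psi(t)-\widetilde\psi(t)|\le3\gamma$. So $|\one^T(Y(w)-Y(\widetilde w))|\le(3+W)\gamma$, and \eqref{eq:order} gives
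\[
\|G(t\one)-\widetilde G(t\one)\|_\infty\le\|Y(w)-Y(\widetilde w)\|_\infty+\gamma\le(6+W)\gamma.
\]
Altogether $\|G-\widetilde G\|\le(12+W)\gamma\le7W\gamma$. Summing over at most $35W^2H$ pieces proves the claim.

To conclude, it suffices to consider $p=\infty$. By Lemma~\ref{lem:reduce}, elements of $\cR_0$ or $\cR_0^*$ of depth greater than $\Lambda$ are within $\varepsilon$ of the zero function. The others are covered by picking one element for each code word that occurs. Thus \eqref{eq:length} gives \eqref{eq:upper}. For $f\in\cR(d,W,L,B)$, we have $|f(0)|\le\sum_{\ell=1}^L\beta^\ell\le L\varepsilon2^H$. We cover $f-f(0)$ at radius $\varepsilon/4$, which changes $H$ and $\Lambda$ by a factor of at most $3$, and locate $f(0)$ in an interval of length $\varepsilon/2$. The latter adds at most $\log L+H+3$ to the entropy. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{sec:lower}

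The packing is assembled from univariate networks with admissible matrices. We first allow arbitrary biases and a limited output gain, and remove both at the end.

\begin{definition}\label{def:block}
A \emph{block} of depth $n$ and cost $\kappa\ge0$ is a function $g(t)=\lambda\avg(z_n)+a$ on $\R$, where $0<\lambda\le2^\kappa$, $a\in\R$, and
\[
z_0=t\one,\qquad z_\ell=\max\{A_\ell z_{\ell-1}+b_\ell,\ \xi_\ell\},
\]
with admissible $A_\ell$, biases $b_\ell\in\R^W$, and thresholds $\xi_\ell\in[-\infty,\infty)^W$. Neurons with threshold $-\infty$ are called linear.
\end{definition}

A block is $2^\kappa$-Lipschitz. Shifts $g(t+a')+a''$ and dilations $\alpha g(t/\alpha)$, $\alpha>0$, preserve depth and cost. If the entries of $A_\ell$ are only bounded by $\lambda_\ell/W$, then dividing $z_\ell$ by $\lambda_1\cdots\lambda_\ell$ shows that $g$ is a block with $\lambda\prod_\ell\lambda_\ell$ in place of $\lambda$. Since $A\one\one^T/W$ is admissible whenever $A$ is, it follows that depths and costs add under composition.

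\begin{definition}
Let $R\ge1$. An $(n,\kappa,R)$-\emph{memory} is a finite set $\cM$ of blocks of depth $n$ and cost $\kappa$ such that each member is the identity on $[0,\infty)$, and any two members differ by at least $1$ at some point of $[-R,0]$.
\end{definition}

The first lemma turns memories into packings.

\begin{lemma}\label{lem:pack}
In the setting of Theorem~\ref{thm:main}, let $H>32\log W$ and let $\cM$ be an $(n,\kappa,R)$-memory with
\begin{equation}\label{eq:budget}
n+1\le\Lambda/2,\qquad\kappa+\log R\le H/8.
\end{equation}
Then $N(\varepsilon,\cF,L^p)\ge|\cM|$ for each of the three classes $\cF$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pack}.
\end{proof}

The next lemma is the central step. It squares the size of a memory while adding little to $\log R$.

\begin{lemma}\label{lem:double}
If $\cM$ is an $(n,\kappa,R)$-memory, then there is a $(2n+2,\ 2\kappa+4/W^2,\ 2^\kappa W^5R)$-memory of size $|\cM|^2$.
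\end{lemma}
\begin{proof}
We first build a fold. Let a first layer with all weights $1/W$ produce $z_1=(t,\rho(t),\dots,\rho(t))$. Let the second layer have zero biases and thresholds, and all weights $1/W$ except for the entry $(1,1)$, which is $-1/W$. Then
\[
z_2=((1-2/W)t,t,\dots,t)\ \text{ for }t\ge0,\qquad z_2=(-t/W,0,\dots,0)\ \text{ for }t<0.
\]
With $\lambda=(1-2/W^2)^{-1}$ and $\eta:=1/(W^2-2)$, we obtain the block $F(t)=\rho(t)+\eta\rho(-t)$. It has depth $2$ and cost $4/W^2$, because $-\log(1-x)\le2x$ on $[0,1/2]$.

Write $g^{[a]}(t):=g(t+a)-a$ and $S:=R+2^\kappa R+R/\eta$. For $g_1,g_2\in\cM$, consider
\[
g:=g_2\circ F^{[R]}\circ g_1^{[S]}.
\]
On $[-R,\infty)$ the two inner maps are the identity, so $g=g_2$ there. For $u\in[-R,0]$, we have $g_1^{[S]}(u-S)=g_1(u)-S\le-R-R/\eta$. The map $F^{[R]}$ sends this point into $[0,\infty)$, where $g_2$ is the identity. Hence
\[
g(u-S)=-\eta\,g_1(u)+\eta(S-R)-R,\qquad u\in[-R,0].
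\]
Distinct pairs $(g_1,g_2)$ therefore give functions that differ by at least $\eta$ somewhere on $[-S-R,0]$. The dilations $g(\eta t)/\eta$ form the required memory, as $(S+R)/\eta\le(2^\kappa+W^2)W^2R\le2^\kappa W^5R$.
\end{proof}

The recursion starts from one of two memories, whose cost is independent of their depth. The first stores $s$ bits per neuron, the second $s$ bits per weight, up to constant factors.

\begin{lemma}\label{lem:base}
There is an absolute constant $C_0$ such that, for all $m,s\in\N$, there exist $(m+4,\ 15/W^2,\ R_0)$-memories $\cM_0$ of the following two kinds:
\begin{enumerate}
\item[(i)] for $W\ge2$, with $\log|\cM_0|\ge Wms/3$ and $\log R_0\le s+2m+2\log W$;
\item[(ii)] for $W\ge16$, with $\log|\cM_0|\ge W^2ms/64$ and $\log R_0\le s+C_0m\log(Wm)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

We can now prove \eqref{eq:lower}. Set $\mu_*:=H$ when using (i) and $\mu_*:=H/\log(WH)$ when using (ii). Let
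\[
s:=\lfloor H/32\rfloor,\qquad m:=\lfloor c_0\min\{\Lambda,\mu_*\}\rfloor,\qquad c_0:=\min\{1/128,\,1/(32C_0)\},
\]
and let $2^j$ be the largest power of two not exceeding $\min\{\Lambda/(14m),\,W^2H/1216\}$. The hypotheses imply $H\ge D\log W\ge D$. So, for a sufficiently large absolute constant $D$, we have $s,m\ge1$, $j\ge0$, and $\log R_0\le H/16$.

Applying Lemma~\ref{lem:double} $j$ times to $\cM_0$ gives an $(n,\kappa,R)$-memory $\cM$ with $\log|\cM|=2^j\log|\cM_0|$. The cost after $i$ steps is at most $19\cdot2^i/W^2$, so that
\[
n+2=2^j(m+6)\le\frac\Lambda2,\qquad\kappa+\log R\le\log R_0+\frac{38\cdot2^j}{W^2}+5j\log W\le\frac{3H}{32}+5j\log W.
\]
If $\Lambda\le W$, then $j\log W\le\log(\Lambda)\log(W)\le H/D$. Otherwise $H\ge D\log^2W$, and $j\le2\log W+\log H$ together with $\log H\le2\sqrt H$ gives $j\log W\le2H/D+2H/\sqrt D$. In both cases \eqref{eq:budget} holds for large $D$.

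Finally, $2^jm\gtrsim\min\{\Lambda,W^2Hm\}\gtrsim\min\{\Lambda,W^2H\mu_*\}$. By Lemma~\ref{lem:pack}, memory (i) yields
\[
\log N(\varepsilon,\cF,L^p)\gtrsim H\min\{W\Lambda,\,W^3H^2\},
\]
and memory (ii) yields, for $W\ge16$,
\[
\log N(\varepsilon,\cF,L^p)\gtrsim H\min\{W^2\Lambda,\,W^4H^2/\log(WH)\}.
\]
For $W<16$, the second bound follows from the first. Together they give \eqref{eq:lower}. \qed

\section{Depth Reduction and Function Approximation}\label{sec:trans}

We next study what the phase transition means for the transformation of networks and for their approximation power.

\subsection{Depth Reduction}

The saturation in \eqref{eq:P} suggests that very deep critical networks can be replaced by shallower ones. This is indeed possible, with the same width and the same bound on the matrix entries.

\begin{theorem}\label{thm:depth}
Let $W\ge\max\{d,2\}$. Let $L(\varepsilon)$ be the least $L$ such that each element of $\cR_0^*(d,W,\infty,1/W)$ is within $L^\infty$-distance $\varepsilon$ of an element of $\cR_0^*(d,W,L,1/W)$. If $H=\log(1/\varepsilon)\ge D\log^2W+2$, then
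\[
WH^2\lesssim L(\varepsilon)\lesssim W^3H^2.
\]
\end{theorem}
\begin{proof}
The approximants of a $4\varepsilon$-packing form a $2\varepsilon$-packing. Applying \eqref{eq:lower} at radius $4\varepsilon$ and infinite depth, and \eqref{eq:upper} at radius $\varepsilon$ and depth $L(\varepsilon)$, we get $W^3H^3\lesssim W^2L(\varepsilon)H$. This is the lower bound.

For the upper bound, represent $f$ as in Lemma~\ref{lem:reduce}. We keep the output layer and modify the chain formed by the hidden layers. If this chain has norm at most $2^{-H-1}$, we approximate $f$ by $0$. Otherwise we decompose it as in Section~\ref{sec:upper}, with the same $\gamma$.

Let $G$ be the positive chain of a long run, and let $I=[t_-,t_+]$ be the interval from Lemma~\ref{lem:profile}. Call a layer after the head \emph{passive} if each of its neurons stays on one linear piece for the inputs $t\one$, $t\in I$. All but at most $2K$ layers after the head are passive. If fewer than two are passive, leave $G$ unchanged. Otherwise replace each activation function in a passive layer by the affine function that describes its piece. In the first passive layer, take in addition the maximum of each neuron with its value at the input $t_-\one$. In the second, take the minimum with its value at $t_+\one$.

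The resulting map $G'$ has the same head as $G$, and its layers are order-preserving and $1$-Lipschitz. On the inputs $t\one$, $t\in I$, nothing has changed. For $t<t_-$ the first passive layer outputs exactly its state at $t_-\one$, and for $t>t_+$ the second outputs its state at $t_+\one$. Hence $G'(t\one)=G(\pi(t)\one)$, which is within $\gamma$ of $G(t\one)$ by monotonicity and Lemma~\ref{lem:profile}(ii). Lemma~\ref{lem:order}, applied to the common head, now gives $\|G-G'\|\le5\gamma$. All modified pieces are $1$-Lipschitz on $\R^W$, so the total error is at most $175W^2H\gamma\le\varepsilon/2$. After subtracting the value at $0$, it is at most $\varepsilon$.

All passive layers after the second have become affine. Products of admissible matrices are admissible, so these layers can be merged into their successors. Each remaining activation function is constant or of the form $\pm\rho(\pm t+a)+a'$, and the signs and constants can be absorbed into the adjacent matrices and biases. By \eqref{eq:listed} and $K\lesssim WH$, the new network has depth at most $E+35W^2H(2K+2)+1\lesssim W^3H^2$.
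\end{proof}

For fixed width, Theorem~\ref{thm:depth} gives $L(\varepsilon)=\Theta(\log^2(1/\varepsilon))$. We have not determined the exact dependence of $L(\varepsilon)$ on $W$.

\subsection{Function Approximation}

Above the critical magnitude, the weight constraint can be offset entirely by depth. The argument is the familiar exchange of weight magnitude for depth, see e.g.\ \cite[Proposition H.4]{OSB}, carried out with gain $WB$ per layer.

\begin{proposition}\label{prop:univ}
If $B>1/W$, then $\cR_0(d,W,\infty,B)=\cR_0(d,W,\infty,\infty)$. For $W\ge d+1$, the class $\cR_0(d,W,\infty,B)$ is dense in $\{f\in C([0,1]^d):f(0)=0\}$ if and only if $B>1/W$.
\end{proposition}
\begin{proof}
Let $f$ be a network of width at most $W$ and depth $n$. After adding a constant, $f\ge0$. Multiplying each $A_\ell$ by $\alpha$ and each $b_\ell$ by $\alpha^\ell$, with $\alpha>0$ small, realizes $\alpha^nf$ with weights in $[-B,B]$. Replace the output neuron by $W$ ReLU copies. Append $j-1$ hidden layers with all matrix entries $B$, and an output layer with entries $\lambda B$, all without biases. The result is $\lambda\beta^j\alpha^nf$, which equals $f$ for suitable $j$ and $\lambda\in(0,1]$. Density follows because networks of width $d+1$ with unconstrained weights are dense in $C([0,1]^d)$ \cite{HS}. For $B\le1/W$, the class is bounded by Lemma~\ref{lem:reduce}.
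\end{proof}

At $B=1/W$, one may try to restore the approximation power by multiplying the output by a large factor $\Gamma$. The entropy bound shows how large it has to be.

\begin{corollary}
Let $W\ge\max\{d,2\}$ and $\Gamma\ge1$. Suppose that every $1$-Lipschitz function on $[0,1]^d$ vanishing at $0$ is within $L^\infty$-distance $\varepsilon$ of an element of $\Gamma\cdot\cR_0^*(d,W,\infty,1/W)$. Then $\log\Gamma\ge c'\varepsilon^{-d/3}$ for $\varepsilon\le\varepsilon_0$, where $c',\varepsilon_0>0$ depend only on $d$ and $W$.
\end{corollary}
\begin{proof}
For small $\varepsilon$, these Lipschitz functions contain a $4\varepsilon$-packing of cardinality at least $2^{c_d\varepsilon^{-d}}$, with $c_d>0$ \cite{KT}. The approximants form a $2\varepsilon$-packing. So \eqref{eq:upper} gives $c_d\varepsilon^{-d}\lesssim W^4\log^3(\Gamma/\varepsilon)$, and the claim follows.
\end{proof}

\section{Depth-independent Rates in Nonparametric Regression}\label{sec:reg}

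Let $x_1,\dots,x_n$ be i.i.d.\ with distribution $\Pi$ on $[0,1]^d$. Let $y_i$ be $g(x_i)$ plus independent centered Gaussian noise of variance $\sigma^2$. We use the following case of \cite[Theorem 4.1]{OB}. Suppose that $g$ and all $f\in\cF$ are bounded by $1$, that $\inf_{f\in\cF}\|f-g\|_{L^2(\Pi)}\le\delta$ with $\delta\in(0,1/2)$, and that the estimator $\hat f\in\cF$ minimizes $\frac1n\sum_i(f(x_i)-y_i)^2$ over $\cF$ to within $\delta^2$. Then
\begin{equation}\label{eq:oracle}
\mathbb E\|\hat f-g\|_{L^2(\Pi)}^2\lesssim(1+\sigma^2)\biggl(\delta^2+\frac{\log N(\delta^2,\cF,L^\infty)+1}{n}\biggr).
\end{equation}

\begin{corollary}
Let $W\ge\max\{d,2\}$ and $n\ge5$. Let $\cF$ consist of the networks in $\cR(d,W,\infty,1/W)$ with output truncated to $[-1,1]$, and let $g$ lie in the uniform closure of $\cF$. If $\hat f$ minimizes the empirical risk over $\cF$ to within $1/n$, then
\[
\mathbb E\|\hat f-g\|_{L^2(\Pi)}^2\lesssim(1+\sigma^2)\,\frac{W^4\log^3(Wn)}{n}.
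\]
\end{corollary}
\begin{proof}
Since $|f-f(0)|\le1$, the truncated network depends on $f(0)$ only through the truncation of $f(0)$ to $[-2,2]$. We locate this number in one of $8n$ intervals of length $1/(2n)$ and cover $f-f(0)$ at radius $1/(4Wn)$ by \eqref{eq:upper}. This gives $\log N(1/n,\cF,L^\infty)\lesssim W^4\log^3(Wn)$. Now apply \eqref{eq:oracle} with $\delta^2=1/n$.
\end{proof}

Thus clipping the weights at $1/W$ regularizes least squares to an almost parametric rate, even if the depth is chosen freely after seeing the data.

\appendix

\section{Notation}\label{app:not}

We write $\log$ for the binary and $\ln$ for the natural logarithm. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are absolute; those implied by $\Theta(\cdot)$ may depend on $W$. The vector $\one\in\R^W$ has all entries equal to $1$, $\avg(z):=\one^Tz/W$, and $\mathbf e_a$ is the $a$-th unit vector. Maxima of vectors and inequalities between vectors are understood entrywise. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Admissible matrices have operator norm at most $1$ with respect to each of $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$.

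\section{Further Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

For $g\in\cM$, let $\bar g(x):=2^{-\kappa}(2R)^{-1}g(2Rx-R)$. These are blocks of cost $0$. They agree at $x=1$, and any two differ by at least $\delta:=2^{-\kappa-1}/R$ somewhere on $[0,1/2]$. For $g\ne g'$ and any constant $a$, the $2$-Lipschitz function $\bar g-\bar g'-a$ therefore has modulus at least $\delta/2$ at some point of $[0,1]$. Hence
\begin{equation}\label{eq:L1}
\|\bar g-\bar g'-a\|_{L^1([0,1])}\ge\delta^2/16\ge2^{-H/4-6}.
\end{equation}

Next we bound the biases. Let $z_\ell(x)$ be the states of $\bar g$, and put $y_\ell:=z_\ell-\min_{[0,1]}z_\ell$, with the minimum taken entrywise. Every neuron is $1$-Lipschitz in $x$, so $y_\ell\in[0,1]^W$ on $[0,1]$. Consider a neuron $i$ of layer $\ell$ with pre-activation $v(x)$ and threshold $\xi$. Its entry of $y_\ell$ equals
\[
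\rho\bigl(v-\max\{\min v,\xi\}\bigr)=\rho\bigl((A_\ell y_{\ell-1})_i+b'\bigr),
\]
where the constant $b'$ makes the two arguments equal. The argument is nonpositive somewhere and $|(A_\ell y_{\ell-1})_i|\le1$, so $b'\le1$. If $b'<-1$, the neuron vanishes and we may take $b'=-1$. Thus $y_\ell=\rho(A_\ell y_{\ell-1}+b_\ell')$ with $\|b_\ell'\|_\infty\le1$ and $y_0=x\one$.

Let $r:=W^{-1}\max\{1,\beta\}^{-n}$. Then $h_\ell:=r\beta^\ell y_\ell$ satisfies $h_\ell=\rho(\beta A_\ell h_{\ell-1}+r\beta^\ell b_\ell')$. All these matrix entries and biases lie in $[-B,B]$, and so do the weights $r\beta A_1\one$ acting on $x$. We take for $x$ the first input coordinate $x_1$.

Put $L':=L$ if $\beta>1$, and $L':=n+1$ otherwise. Append $L'-n-1$ hidden layers with all matrix entries $B$ and an output layer with entries $\lambda B$, all without biases, where $\lambda\le1$ is the gain of $\bar g$. This gives a network in $\cR(d,W,L,B)$ that equals $r\beta^{L'}\bar g(x_1)$ up to an additive constant. From $n+1\le\Lambda/2$, $\varepsilon<1$, and \eqref{eq:H}, we get $r\beta^{L'}\ge\varepsilon2^{H/2}/W$ in both cases. By \eqref{eq:L1}, any two of these networks, shifted by arbitrary constants, have $L^1$-distance at least $\varepsilon2^{H/4-6}/W>2\varepsilon$. They hence give a $2\varepsilon$-packing of each of the three classes, in every $L^p$. \qed

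\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

Both memories use the same recursion. Let $1\le k\le W/2$, $q:=mk$, and $I_\ell:=\{(\ell-1)k+1,\dots,\ell k\}$. For $\theta\in[0,1]^q$, define $\Psi_\theta(\sigma):=\sigma_{m+1}$, where
\begin{equation}\label{eq:cascade}
\sigma_1=\sigma,\qquad\sigma_{\ell+1}=\sigma_\ell+\frac1W\sum_{r\in I_\ell}\rho(r+\theta_r-\sigma_\ell).
\end{equation}
If $r$ is the largest index with $\theta_r\ne\theta_r'$, then
\begin{equation}\label{eq:sep}
|\Psi_\theta(r)-\Psi_{\theta'}(r)|\ge2^{-m}|\theta_r-\theta_r'|/W.
\end{equation}
Indeed, let $r\in I_\ell$ and $\sigma=r$. All terms with index below $r$ vanish, so $\sigma_\ell=r$ in both recursions, and the two values of $\sigma_{\ell+1}$ differ by $|\theta_r-\theta_r'|/W$. The later steps are the same maps in both recursions, and their slopes lie in $[1/2,1]$.

In what follows, $\mathbb G:=2^{-s}\{0,1,\dots,2^s-1\}$.

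\medskip\noindent\textit{Proof of (i).}
Take $k=\lfloor W/2\rfloor\ge W/3$. Step $\ell$ of \eqref{eq:cascade} is realized by a layer with all weights $1/W$ and no biases, in which $k$ neurons have the thresholds $r+\theta_r$, $r\in I_\ell$, and the others are linear. We append four linear layers with weights $1/W$. The functions $\Psi_\theta(t+q+1)-q-1$, $\theta\in\mathbb G^q$, are then blocks of depth $m+4$ and cost $0$, and they are the identity on $[0,\infty)$. By \eqref{eq:sep}, any two differ by at least $2^{-m-s}/W$ somewhere on $[-q,0]$. A dilation gives the claim with $R_0=qW2^{m+s}$.

\medskip\noindent\textit{Proof of (ii).}
Take $k=\lfloor W/4\rfloor\ge W/8$. We let the input select one of $k$ columns of a matrix $\Theta\in\mathbb G^{q\times k}$, which then determines $\theta$. Selecting weights by groups of inputs is a known device in memorization, see e.g.\ \cite{YSJ}. Here it has to be implemented with almost all weights close to $1/W$.

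\smallskip\noindent\textit{Step 1: Four layers that select a column.}
For $a\in\{1,\dots,k\}$ and $\sigma\in[0,q]$, let $t_{a,\sigma}:=2a-1+\sigma/q$. Let $p_1,p_2$ be the continuous functions on $[0,2k]$ that vanish at $0$, are affine between consecutive integers, and satisfy
\[
p_1(t_{a,\sigma})=\sigma/q-a^2,\qquad p_2(t_{a,\sigma})=2a.
\]
Put $y_1:=W^{-9}(p_1+W^3p_2)$, $y_2:=-W^{-6}p_2$, and $y_3:=0$. As $|y_i|\le W^{-5}$, we can write $y_i(t)=\sum_{j=1}^W\zeta_{ij}\rho(t-j+1)$ on $[0,2k]$, with $|\zeta_{ij}|\le4W^{-5}\le W^{-4}$. The first four layers are as follows.
\begin{enumerate}
\item All weights are $1/W$, and neuron $j$ has bias $1-j$ and threshold $0$.
\item Neurons $i=1,2,3$ are linear, without bias, and have weights $W^{-1}-W^{-3}+W\zeta_{ij}$.
\item Neurons $1$ and $2$ are linear, without bias, and have the weight vectors $W^{-1}(1,0,-1,1,\dots,1)$ and $W^{-1}(0,1,-1,1,\dots,1)$.
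\item Neuron $j$ has weight vector $W^{-1}(1,1-jW^{-3},1,\dots,1)$, bias $-W^{-10}j^2$, and threshold $0$.
\end{enumerate}
All other neurons of layers 2 and 3 have weights $1/W$, bias $-W$, and threshold $0$, and hence vanish for $t\in[0,2k]$. All four matrices are admissible. On $[0,2k]$ we get $z_3=(y_1,y_2,0,\dots,0)$, so neuron $j$ of layer 4 outputs $W^{-10}\rho(p_1+jp_2-j^2)$. At $t_{a,\sigma}$, this is $W^{-10}\rho(\sigma/q-(j-a)^2)$, which vanishes for $j\ne a$.

Let $x_1:=\avg(z_4)$, and let $u_1\in\R^k$ consist of the first $k$ entries of $z_4/W$. With $\alpha:=W^{-11}/q$, we have shown that
\begin{equation}\label{eq:address}
x_1=\alpha\sigma,\qquad u_1=\alpha\sigma\,\mathbf e_a\qquad\text{at }t=t_{a,\sigma}.
\end{equation}

\smallskip\noindent\textit{Step 2: $m$ layers that store $\Theta$.}
Let $\nu:=1/(W^4m)$. For $\ell=1,\dots,m$, layer $4+\ell$ is defined in terms of the average $x_\ell$ of the preceding layer and a linear function $u_\ell\in\R^k$ of that layer. It consists of
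\begin{itemize}
\item the $2k$ linear neurons $x_\ell\pm\nu(u_\ell)_j$, $j=1,\dots,k$;
\item the $2k$ neurons $\max\{x_\ell-\chi_r,\,\alpha r\}$ and $x_\ell+\chi_r$, $r\in I_\ell$, where $\chi_r:=\nu^{m+1-\ell}(\Theta u_\ell)_r$;
\item $W-4k$ linear neurons equal to $x_\ell$.
\end{itemize}
Let $(u_{\ell+1})_j$ be half the difference of the $j$-th pair in the first group. Then $u_{\ell+1}=\nu u_\ell$, so that, for all inputs,
\begin{equation}\label{eq:store}
\chi_r=\nu^m(\Theta u_1)_r,\qquad x_{\ell+1}=x_\ell+\frac1W\sum_{r\in I_\ell}\rho(\alpha r+\chi_r-x_\ell).
\end{equation}
The entries of $u_\ell$ involve disjoint sets of neurons, with coefficients of modulus at most $1/2$. So all weights in these layers are within $\nu$ of $1/W$, and the layers contribute a cost of at most $m\log(1+W\nu)\le2W^{-3}$.

By \eqref{eq:address} and \eqref{eq:store}, $x_{m+1}(t_{a,\sigma})=\alpha\Psi_\theta(\sigma)$ with $\theta=\nu^m\sigma\,\Theta\mathbf e_a$. This vector lies in $[0,1]^q$ because $\nu q\le1$. Given $\Theta\ne\Theta'$, choose a column $a$ in which they differ, and let $r$ be the last row in which they differ in that column. By \eqref{eq:sep}, the two outputs at $t_{a,r}$ differ by at least
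\[
\delta:=\alpha\,\nu^m2^{-m-s}/W.
\]

\smallskip\noindent\textit{Step 3: Large inputs.}
If all thresholds in the first four layers were $-\infty$, their states would be $w_\ell t+v_\ell$, where $w_\ell=A_\ell\cdots A_1\one$ and $\|v_\ell\|_\infty\le4W$. Since $\|\one-w_\ell\|_1\le\|\one-A_\ell\one\|_1+\|\one-w_{\ell-1}\|_1$, the weights in Step 1 give
\[
\|\one-w_\ell\|_1\le0+\frac{6}{W^2}+\frac6W+\frac1{W^2}\le\frac7W\le\frac12,\qquad\ell\le4.
\]
For $t\ge20W$ all these states are nonnegative, so they are the true states. Then $x_1=wt+v$, with $w\in[1-7/W^2,1]$ and $|v|\le4W$ independent of $\Theta$. Moreover, $x_1\ge t/4+1$ and $\|u_1\|_1\le t/2$, whence $\alpha r+\chi_r\le1+t/4\le x_1$. All sums in \eqref{eq:store} thus vanish, and $x_{m+1}=wt+v$ for $t\ge20W$.

It follows that the functions
\[
g_\Theta(t):=\frac{x_{m+1}(t+20W)-v}{w}-20W,\qquad\Theta\in\mathbb G^{q\times k},
\]
are the identity on $[0,\infty)$. They are blocks of depth $m+4$ and cost $\log(1/w)+2W^{-3}\le15/W^2$, and any two differ by at least $\delta$ somewhere on $[-20W,0]$. After a dilation they form a memory with $R_0=20W/\delta$. We have $\log|\cM_0|=sqk\ge W^2ms/64$ and
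\[
\log R_0=s+\log(20W^{13}q)+m\log(2W^4m)\le s+C_0m\log(Wm),
\]
with $C_0$ an absolute constant. \qed

\end{document}
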